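# Output Leakage in Nonlinear System Identification via the Optimality Conditions of a Moving Horizon Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear system can be identified by tuning a moving horizon estimator so that its prediction errors are small. To make this bilevel problem tractable, the estimator is replaced by its first-order optimality conditions. This paper asks what the relaxed problem estimates. Its solutions can choose among stationary points using the very output that is to be predicted, and we show that this effect persists as the noise level $\sigma$ tends to zero. For a class of contracting systems, the relaxation is asymptotically exact up to a window length of order $\log(1/\sigma)$. Beyond that length, one spurious local minimizer of the noise-free cost lowers the objective by a constant factor. For stable linear dynamics with an accurate periodic sensor, the leakage is generically complete from two states on: the objective decays exponentially in the window length, even on unrelated data. A scalar example has an exact threshold at which the relaxed estimator loses consistency while the bilevel estimator keeps it. At small noise, one additional inequality per window removes the effect.

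**Keywords:** Estimation, Nonlinear system identification, Bilevel optimization

## I. Introduction

The Prediction Error Method (PEM) judges a model by how well it predicts outputs that the predictor has not seen. Simpson, Asprion, Muntwiler, Köhler and Diehl [1] apply it to nonlinear state-space models by computing each prediction with Moving Horizon Estimation (MHE) on a fixed window. The result is a bilevel program. They then replace each inner problem by its stationarity condition, and note that nothing changes if the inner problems are convex. Zhou and Köhler [2] use the same relaxation for neural and gray-box models.

For nonlinear models, the inner problems need not be convex. The outer problem may then select, separately for each window, the stationary point that best fits the held-out output. One might expect this to be harmless at small noise, since spurious stationary points lie far from the true trajectory. However, a trajectory can be far from the truth in the middle of the window and close to it at the end. We therefore ask: *for which window lengths does the relaxed objective still measure a prediction error?*

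*Contribution.* Theorem 1 identifies a critical window length of order $\log(1/\sigma)$, in any state dimension. The constants are given by the poles of the Kalman Filter (KF) of the linearized model, and they match when these poles have equal modulus. The theorem also gives a remedy that keeps the windows decoupled. Theorem 2 shows that a fixed model with a periodic sensor can fit arbitrary data to exponential accuracy. Theorem 3 gives an exact threshold for the consistency of the parameter estimate in an example. The spurious points that we construct have positive definite Hessians, so second-order conditions do not exclude them.

*Related Work.* The statistical guarantee in [1] and the consistency result for local solutions in [3] concern linear systems, where state estimation is convex. In [2], statistical guarantees are left outside the scope.

It has been known since Mirrlees [4] that first-order conditions can change the solution of a nonconvex bilevel problem. The closest observation to ours is that of Vicol et al. [5], who show that warm-started inner solutions of overparameterized problems can encode information about the outer objective. There, the inner problem has a manifold of global minimizers. In Theorems 1 and 3, it has a single one with high probability.

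In variational data assimilation, long windows are known to create local minima for chaotic dynamics [6], [7], and these are studied as obstacles to optimization. We are not aware of earlier results on their statistical effect in the relaxed PEM.

Our proofs use several established ideas: decay of matrix inverses [8], [9], shadowing of homoclinic orbits [10], and the anti-integrable construction of local minimizers [11]. The rounding in Section IV is inspired by beta-encoders [12]. The remedy adapts the comparison with a candidate trajectory used in suboptimal MHE [13].

*Outline.* Section II defines the two objectives. Section III treats small noise and Section IV treats periodic sensors. Section V presents the example, and Section VI concludes.

## II. Problem Statement

The model is
$$x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad y_k=g(x_k;\theta)+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$. A window of length $m$ consists of inputs, past outputs $z=(y_1,\dots,y_{m-1})$, and the output $\tilde y=y_m$ to be predicted. As in [1], up to the factor $\frac12$, the MHE cost of $x=(x_0,\dots,x_m)$ is
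$$\mathcal L(x,z)=\tfrac12|x_0-\bar s|^2_{\Sigma^{-1}}+\tfrac12\sum_{k=1}^{m-1}|z_k-g(x_k)|^2_{R^{-1}}+\tfrac12\sum_{k=1}^{m}|x_k-f(x_{k-1},u_{k-1})|^2_{Q^{-1}}, \tag{2}$$
where $Q,R,\Sigma\succ0$. The vector $\vartheta$ collects $\theta$ and the parameters of the arrival cost. We define two losses for a window:
$$J(\vartheta)=\min_{x\in\arg\min\mathcal L(\cdot,z)}|\tilde y-g(x_m)|^2,\qquad 
\tilde J(\vartheta)=\inf_{x:\ \nabla_x\mathcal L(x,z)=0}|\tilde y-g(x_m)|^2 .$$
The bilevel problem of [1] minimizes the average of $J$ over $N$ windows. The relaxed problem minimizes the average of $\tilde J$. Clearly $\tilde J\le J$.

We write $|\cdot|$ for the Euclidean norm, $\|x\|_2^2=\sum_k|x_k|^2$ and $\|x\|_\infty=\max_k|x_k|$. A local minimizer is *nondegenerate* if its Hessian is positive definite. The constant $c$ may change between occurrences, and never depends on $m$ or on the noise level.

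## III. The Relaxed Method at Small Noise

### A. Setting

**Assumption 1.** There are no inputs, $\bar s=0$, and $\vartheta$ lies in a compact set $\Theta$. The maps $f,g$ are $C^3$ in $(x,\theta)$, and $Q,R,\Sigma$ are continuous in $\vartheta$. There are $a<1$ and $b>0$ such that, on $\Theta$:

- $f(0)=0$, $g(0)=0$, $f$ is $a$-Lipschitz, and $g$ is $b^{-1}$-Lipschitz;
- $|f(x)|\ge b\min\{|x|,1\}$;
- the pair $(A,C)=(f'(0),g'(0))$ is observable.

The data come from the stationary solution of (1) for an admissible $\theta^\star$, with independent noises $w_k\sim\mathcal N(0,\sigma^2Q(\theta^\star))$ and $v_k\sim\mathcal N(0,\sigma^2R(\theta^\star))$.

A common factor of the weights does not affect the stationary points, so $\sigma$ is omitted from (2). With $\ell_\sigma=\log(1/\sigma)$, we consider the limit
$$\sigma\to0,\qquad m\to\infty,\qquad m\le1/\sigma,\qquad m/\ell_\sigma\to\tau\in[0,\infty]. \tag{3}$$

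Let $W=C^\top R^{-1}C$. The steady-state KF of the linearized model is given by
$$P=A(P^{-1}+W)^{-1}A^\top+Q,\qquad F=A(I+PW)^{-1},\qquad K=FPC^\top R^{-1}.$$
The Riccati recursion converges to $P\succ0$, and $F$ is Schur stable [14]. It is also invertible, since $A$ is. Let $\rho_-$ and $\rho_+$ be the smallest and largest moduli of its eigenvalues, and set
$$\tau_\pm(\vartheta)=1/\log(1/\rho_\pm).$$
Let $Y$ be the stationary output of the linearized true system, driven by $w/\sigma$ and $v/\sigma$. The classical prediction error and PEM objective are
$$\varepsilon(\vartheta)=Y_m-\sum_{i\ge1}CF^{i-1}KY_{m-i},\qquad V(\vartheta)=\mathbb E|\varepsilon(\vartheta)|^2 .$$

An *excursion* is a nonzero critical point $\xi\in\ell^2(\mathbb Z;\mathbb R^n)$ of the noise-free cost
$$\mathcal L_\infty(x)=\tfrac12\sum_{k\in\mathbb Z}\Big(|g(x_k)|^2_{R^{-1}}+|x_k-f(x_{k-1})|^2_{Q^{-1}}\Big)$$
whose Hessian is bounded below by a positive multiple of the identity. It is a spurious local minimizer that leaves the equilibrium and returns to it. Section V constructs one.

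### B. Sensitivity of the Terminal State

Let $H^0$ be the Hessian of (2) at $x=0$, $z=0$, for a fixed $\vartheta$. Since $\|A\|\le a$, it is bounded and positive definite uniformly in $m$.

**Lemma 1.** *Let $H$ be symmetric and block tridiagonal, with blocks indexed by $0,\dots,m$, and let $\alpha I\preceq H\preceq\beta I$ for fixed $0<\alpha<\beta$. Then*
$$\|(H^{-1})_{kl}\|\le\alpha^{-1}(1-\alpha/\beta)^{|k-l|}. \tag{4}$$
*Suppose that, along a sequence with $m\to\infty$, the $k$-th block row of $H-H^0$ has norm at most $\delta_m+\omega_{k-k_m}$. Here $\delta_m\to0$, $m-k_m\to\infty$, and $\omega_i\to0$ as $|i|\to\infty$. Then, for every fixed $i\ge0$ and $r>\rho_+$,*
$$(H^{-1})_{m,m-i}\to F^iP,\qquad \|(H^{-1})_{m0}\|=O(r^m). \tag{5}$$

*Proof.* In the series $H^{-1}=\beta^{-1}\sum_i(I-H/\beta)^i$, the terms with $i<|k-l|$ do not contribute to block $(k,l)$. This gives (4), as in [8].

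Let $P_k$ be the last diagonal block of the inverse of the leading submatrix with indices $0,\dots,k$, and let $G_k=-P_kH_{k,k+1}$. Block elimination gives
$$(H^{-1})_{km}=G_k\cdots G_{m-1}P_m .$$
For $H^0$, the matrix $P_m^0$ is the KF prediction covariance and the $G_k^0$ are the Rauch–Tung–Striebel smoother gains. Hence $P_m^0\to P$ and $G_k^0\to G=PF^\top P^{-1}$.

Apply the resolvent identity and (4) to the leading submatrices. For some $q<1$,
$$\|P_k-P_k^0\|\le c\sum_{l\le k}q^{k-l}(\delta_m+\omega_{l-k_m}).$$
Thus $P_m\to P$ and $G_{m-i}\to G$, which proves the first limit. Moreover, all $G_k$ are bounded, and for large $m$ only a bounded number of them lie outside any given neighborhood of $G$. Taking an operator norm in which $\|G\|<r$ proves the second bound. ∎

### C. The Critical Window Length

**Theorem 1.** *Under Assumption 1 and in the limit (3), let $\vartheta_\sigma\to\vartheta$ in $\Theta$.*

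*(a) The bilevel objective satisfies $\sigma^{-2}\mathbb EJ(\vartheta_\sigma)\to V(\vartheta)$.*

*(b) Suppose that $|g(x)|\ge b\min\{|x|,1\}$ on $\Theta$ and that $\tau<\tau_-(\vartheta)$. Then $\tilde J(\vartheta_\sigma)=J(\vartheta_\sigma)$ outside an event whose probability is smaller than any power of $\sigma$, and $\sigma^{-2}\mathbb E\tilde J(\vartheta_\sigma)\to V(\vartheta)$.*

*(c) Suppose that the model $\vartheta$ has an excursion and that $\tau>\tau_+(\vartheta)$. Then*
$$\limsup\ \sigma^{-2}\,\mathbb E\tilde J(\vartheta_\sigma)<V(\vartheta).$$
*This remains true if $\tilde J$ admits only global minimizers and nondegenerate local minimizers.*

*(d) If the constraint $\mathcal L(x,z)\le\mathcal L(0,z)$ is added to the definition of $\tilde J$, the conclusion of (b) holds for every $\tau$, without the lower bound on $g$.*

*Remark 1.* An excursion placed $j$ steps before the end of the window shifts the prediction by an amount that decays geometrically in $j$. For some $j$ of order $\ell_\sigma$, the shift has the size of the prediction error. The outer problem then uses the excursion exactly in those windows where it helps. Lowering the noise moves the useful excursion further into the past, but does not remove the gap in (c).

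*Proof.*

*1) The global minimizer.* The true state satisfies $|x_k|\le\sum_{i\ge0}a^i|w_{k-1-i}|$. Hence the variables $y_k/\sigma$ are uniformly sub-Gaussian. Since the linearization errors of $f$ and $g$ are at most $c|x|^2$, we also have $y_k/\sigma-Y_k\to0$ in $L^2$. The complement of the event
$$\Omega=\{|y_k|\le\sigma\ell_\sigma\ \text{ for }k=1,\dots,m\}$$
has probability at most $cm\exp(-\ell_\sigma^2/c)$, which is smaller than any power of $\sigma$.

Contraction gives $\|x\|_2^2\le c\mathcal L(x,z)$ for every trajectory. Global minimizers therefore exist, and
$$\mathcal L(x,z)\le\mathcal L(0,z)\quad\Longrightarrow\quad\|x\|_2\le c\|z\|_2. \tag{6}$$
In particular, $\tilde J\le J\le c\sum_k|y_k|^2$, so $\Omega^c$ contributes $o(\sigma^2)$ to the expected losses.

From now on we work on $\Omega$, where $\|z\|_2\le\sqrt\sigma\,\ell_\sigma\to0$. There is $\delta>0$ such that the Hessian of (2) is uniformly positive definite whenever $\|x\|_\infty,\|z\|_\infty\le\delta$. By (6), for small $\sigma$ the box $\|x\|_\infty\le\delta$ contains exactly one stationary point $x^\circ$, and this is the unique global minimizer. Every stationary point that satisfies the constraint in (d) lies in this box. Hence (d) follows from (a).

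*2) Expansion of its prediction.* We have $x^\circ=-H^{-1}\nabla\mathcal L(0,z)$, where $H$ is the average Hessian on the segment from $0$ to $x^\circ$. The interior blocks of $-\nabla\mathcal L(0,z)$ are $C^\top R^{-1}z_k$, and the two end blocks vanish. Lemma 1 with $\omega=0$ gives $|x_m^\circ|\le c\sigma\ell_\sigma$ and
$$\Big|x_m^\circ-\sum_{i=1}^{m-1}F^{i-1}Kz_{m-i}\Big|\le\sum_{i=1}^{m-1}\epsilon_{i,\sigma}|z_{m-i}|, \tag{7}$$
where $\epsilon_{i,\sigma}\le cq^i$ for some $q<1$, and $\epsilon_{i,\sigma}\to0$ for each $i$.

The lemma applies along all sequences of data in $\Omega$ and all convergent sequences of parameters. We may thus take $\epsilon_{i,\sigma}$ deterministic and independent of $\vartheta$. Since $g(x_m^\circ)=Cx_m^\circ+O(\sigma^2\ell_\sigma^2)$, we obtain
$$\mathbb E\sup_{\vartheta\in\Theta}\Big|\sigma^{-2}J(\vartheta)-|\varepsilon(\vartheta)|^2\Big|\to0. \tag{8}$$
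This proves (a).

*3) Stationarity as a recursion.* Put $\lambda_k=Q^{-1}(x_k-f(x_{k-1}))$. Stationarity implies $\lambda_m=0$ and, for $1\le k<m$,
$$x_{k+1}=f(x_k)+Q\lambda_{k+1},\qquad \lambda_k=f'(x_k)^\top\lambda_{k+1}+g'(x_k)^\top R^{-1}(z_k-g(x_k)). \tag{9}$$
For $z=0$, this defines a local $C^2$ diffeomorphism $(x_k,\lambda_k)\mapsto(x_{k+1},\lambda_{k+1})$ near the origin. With $e_k=x_k-P\lambda_k$, the Riccati equation turns its linearization into
$$e_{k+1}=Fe_k,\qquad \lambda_k=F^\top\lambda_{k+1}-(I+WP)^{-1}We_k .$$
The eigenvalues are those of $F$ and their reciprocals. The unstable subspace is $\{e=0\}$, so the stable subspace is a graph over $e$.

*4) Short windows.* Under the hypotheses of (b), let $x$ be a stationary point that predicts at least as well as $x^\circ$. Then $|g(x_m)|\le c\sigma\ell_\sigma$, and hence $|(x_m,\lambda_m)|\le c\sigma\ell_\sigma$.

If $(x_{k+1},\lambda_{k+1})$ is small, the lower bound on $f$ forces $x_k$ to be small. Thus (9) can be solved backward using the local inverse of $f$. Choose $r<\rho_-$ with $\tau\log(1/r)<1$. In a suitable norm, and in a fixed neighborhood of the origin,
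$$\|(x_k,\lambda_k)\|\le r^{-1}\|(x_{k+1},\lambda_{k+1})\|+c\sigma\ell_\sigma .$$
Since $\sigma\ell_\sigma r^{-m}\to0$, induction keeps all iterates in that neighborhood. Together with $f(x_0)=x_1-Q\lambda_1$, this gives $\|x\|_\infty\to0$. By Step 1, $x=x^\circ$, which proves (b).

*5) The tail of an excursion.* Now assume the hypotheses of (c), and fix $r\in(\rho_+,1)$ with $\tau\log(1/r)>1$. By the implicit function theorem, the excursion $\xi$ persists near $\vartheta$ and varies continuously in $\ell^2$. The following estimates are uniform near $\vartheta$.

Let $\lambda_j$ and $e_j$ now refer to $\xi$. This trajectory solves (9) with $z=0$ and tends to zero, so its tail lies on the local stable manifold. By Step 3, there is $j_0$ such that
$$|\xi_j|+|\lambda_j|\le c|e_j|,\qquad e_{j+1}=Fe_j+O(|e_j|^2)\qquad(j\ge j_0). \tag{10}$$
None of these $e_j$ vanishes. Otherwise (10) forward and (9) backward would give $\xi=0$, because $f$ vanishes only at zero. After increasing $j_0$, we have
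$$c^{-1}|e_j|\le|e_{j+1}|\le c|e_j|,\qquad |e_j|\le cr^j .$$
The first index $j_1\ge j_0$ with $|e_{j_1}|\le\sigma$ therefore has $|e_{j_1}|\ge\sigma/c$. By observability and (10), some $j\in\{j_1,\dots,j_1+n-1\}$ satisfies
$$|e_j|\le c\sigma,\qquad |Ce_j|\ge\sigma/c. \tag{11}$$
Any $j\ge j_0$ satisfying (11) tends to infinity and obeys $j\le\ell_\sigma/\log(1/r)+O(1)$. Hence $m-j\to\infty$. Note also that $r^m=o(\sigma)$.

*6) Placing the excursion in the window.* Set $\bar x_k=\xi_{k-m+j}$ and $\bar H=\nabla^2\mathcal L(\bar x,0)$. We first show that $\bar H$ is uniformly positive definite.

Let $D=\min\{j,m-j\}$. Choose cutoffs with $\chi_1^2+\chi_2^2=1$ and increments $O(1/D)$, such that $\chi_1=1$ within distance $D/4$ of $m-j$ and $\chi_1=0$ beyond distance $D/2$. Since $\bar H$ is bounded and block tridiagonal, every vector $p$ satisfies
$$p^\top\bar Hp=(\chi_1p)^\top\bar H(\chi_1p)+(\chi_2p)^\top\bar H(\chi_2p)+o(1)\|p\|_2^2 .$$
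On the support of $\chi_1$, the matrix $\bar H$ is the Hessian of $\mathcal L_\infty$ at the shifted excursion. On the support of $\chi_2$, it is $H^0+o(1)$. This proves the claim.

The gradient $\nabla\mathcal L(\bar x,z)$ has the following blocks:

- $o(1)$ at $k=0$;
- $-g'(\bar x_k)^\top R^{-1}z_k$ for $0<k<m$;
- $\lambda_j$ at $k=m$.

It thus tends to zero in $\|\cdot\|_\infty$. By (4), $\bar H^{-1}$ is bounded in the induced norm, and the Hessian is uniformly Lipschitz in that norm on bounded sets. Therefore $x\mapsto x-\bar H^{-1}\nabla\mathcal L(x,z)$ is a contraction of a small ball around $\bar x$. Its fixed point $x^e$ is a nondegenerate local minimizer, with $\|x^e-\bar x\|_\infty\to0$.

*7) Conclusion.* Write $x^e=\bar x-H^{-1}\nabla\mathcal L(\bar x,z)$, where $H$ is the average Hessian between the two points. Lemma 1 applies with $k_m=m-j$ and $\omega_i=c(|\xi_{i-1}|+|\xi_i|+|\xi_{i+1}|)$, taken at the limit parameter. We evaluate the last block:

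- the gradient block $k=0$ contributes $O(r^m)=o(\sigma)$;
- the block $k=m$, together with $\bar x_m$, contributes $\xi_j-(P+o(1))\lambda_j=e_j+o(\sigma)$;
- the interior blocks contribute the KF sum, with a remainder as in (7).

Hence $x_m^e=x_m^\circ+e_j+o(\sigma)$ in $L^2(\Omega)$, and $|x_m^e|\le c\sigma\ell_\sigma$. Both $x^\circ$ and $x^e$ are stationary, so
$$\sigma^{-2}\mathbb E\tilde J(\vartheta_\sigma)\le\mathbb E\min\big\{|\varepsilon|^2,\ |\varepsilon-Ce_j/\sigma|^2\big\}+o(1), \tag{12}$$
with $\varepsilon=\varepsilon(\vartheta)$. This vector is Gaussian with covariance at least $R(\theta^\star)$. The continuous function $d\mapsto\mathbb E\min\{|\varepsilon|^2,|\varepsilon-d|^2\}$ is thus strictly smaller than $V(\vartheta)$ for $d\ne0$. By (11), $Ce_j/\sigma$ stays in a compact set that excludes zero. This proves (c). ∎

## IV. Special Case: Linear Dynamics with a Periodic Sensor

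We now drop Assumption 1 and the small-noise limit. Consider the scalar-output model
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=h(Cx_k)+v_k,$$
where $h$ is periodic, as in a resolver or an interferometer. The spectrum of the noise-driven part of $Cx$ is
$$\Phi(\zeta)=C(I-\zeta A)^{-1}Q(I-\zeta^{-1}A^\top)^{-1}C^\top,\qquad|\zeta|=1 .$$

**Assumption 2.** The matrix $A$ is Schur stable, $C\neq0$, and $1/\Phi$ is not a trigonometric polynomial. The function $h$ is $C^2$ and periodic, and $h'\ne0$ on a compact interval $\mathcal I$.

The condition on $\Phi$ says that the signal is not purely autoregressive. It holds for almost all stable models with $n\ge2$. Indeed, it suffices that the numerator of $\Phi$ have degree $n-1$ and be coprime to the denominator. These are polynomial nonvanishing conditions, and they hold for $Q=I$, $C=[1\ \cdots\ 1]$ and diagonal $A$ with distinct entries in $(0,1)$.

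**Theorem 2.** *Fix $A,B,C,Q,\bar s,\Sigma,h$ under Assumption 2, and a bound on the inputs. There are $R_0,c,m_0>0$ and $q<1$ with the following property. For every $R\in(0,R_0]$, every $m\ge m_0$, and every window with inputs within the bound and outputs in $h(\mathcal I)$, the cost (2) has a nondegenerate local minimizer $x$ with*
$$|\tilde y-h(Cx_m)|\le cq^m .$$
*In particular, the relaxed objective is at most $c^2q^{2m}$ on every such dataset, whatever its size.*

*Remark 2.* No relation between the model and the data is assumed. For $h=\sin$, the outputs may be independent and uniform on $[-0.9,0.9]$. Suppose instead that they come from a true system whose MHE cost is strictly convex, as happens when $R$ is large relative to $Q$ and $\Sigma$. Its expected loss is then at least the variance of the measurement noise. For long windows, the relaxed problem prefers any fixed model of Theorem 2 to this true system.

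*Proof.* Rescale $C$ so that the period is one, and take $R\le1$. The constants below do not depend on $R$.

*1) Reduction to the sensor signal.* The first and last terms of (2) define a Gaussian prior on $x$. Let $\mu_k$ and $\Gamma_{lk}$ be the prior means and covariances of $s_k=Cx_k$. The $\mu_k$ are bounded, and
$$\Gamma_{lk}=\varphi_{l-k}+CA^l(\Sigma-\Pi)(CA^k)^\top, \tag{13}$$
where $\Pi=A\Pi A^\top+Q$ and the $\varphi_i$ are the Fourier coefficients of $\Phi$.

Let $s,\mu,\Gamma$ refer to the indices $1,\dots,m-1$, and put $\gamma=(\Gamma_{km})_{k<m}$. Minimizing the prior terms over $x$ with $s$ fixed leaves $\frac12|s-\mu|^2_{\Gamma^{-1}}$ and gives
$$Cx_m=\mu_m+\gamma^\top\Gamma^{-1}(s-\mu). \tag{14}$$

The prior precision of $x$ is bounded, so $\Gamma\succeq\alpha I$ for some $\alpha>0$ independent of $m$. The entries of $\Gamma$ decay geometrically away from the diagonal. For small $\epsilon>0$, conjugation by $\operatorname{diag}(\exp(\pm\epsilon k))$ thus changes $\Gamma$ by at most $\alpha/2$ in norm, and it leaves diagonal matrices unchanged. As in [9], for every diagonal $\Delta\succeq0$,
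$$|((\Gamma+\Delta)^{-1})_{kl}|\le(2/\alpha)\exp(-\epsilon|k-l|). \tag{15}$$

*2) Interpolating between local minimizers.* Write $y_k=h(\phi_k)$ with $\phi_k\in\mathcal I$. There are $\delta,\kappa>0$ such that $U_k(e)=\frac12(h(\phi_k+e)-y_k)^2$ satisfies $U_k''\ge\kappa$ on $[-\delta,\delta]$. Redefine $U_k$ outside this interval by its quadratic Taylor polynomials at the endpoints. For $t\in\mathbb R^{m-1}$, let $s(t)$ minimize the strongly convex function
$$\tfrac12|s-\mu|^2_{\Gamma^{-1}}+R^{-1}\sum_kU_k(s_k-\phi_k-t_k),$$
and let $S(t)$ be the corresponding value of (14).

Put $e=s(t)-\phi-t$. Since $U_k'(0)=0$, we can write $U_k'(e_k)/R=e_k/\Delta_k$ with $0<\Delta_k\le R/\kappa$. Stationarity gives $e=\Delta(\Gamma+\Delta)^{-1}(\mu-\phi-t)$, and (15) yields
$$\|e\|_\infty\le cR(1+\|t\|_\infty). \tag{16}$$
If $t$ is an integer vector and $\|e\|_\infty<\delta$, the convex function agrees near $s(t)$ with the reduced MHE cost. In that case $s(t)$ defines a nondegenerate local minimizer of (2). It remains to find a bounded integer vector $t$ with $S(t)$ close to $\phi_m$.

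*3) A recurrence for the gradient.* The function $S$ is $C^1$, with
$$\beta:=\nabla S(t)=(\Gamma+D)^{-1}\gamma,\qquad D=\operatorname{diag}\big(R/U_k''(e_k)\big).$$
By (15), $|\beta_k|\le cq^{m-k}$ for some $q<1$. Setting $\beta_m=-1$, we have
$$\sum_{k=1}^m\Gamma_{lk}\beta_k=-D_l\beta_l\qquad(1\le l<m). \tag{17}$$

Let $\nu(\zeta)=|\det(I-\zeta A)|^2$ and $\psi=\nu\Phi$, with Fourier coefficients $\nu_i$ and $\psi_i$. The trigonometric polynomial $\psi$ has degree $d\le n-1$, and $d\ge1$ by Assumption 2. By the Cayley–Hamilton theorem, convolution with $\nu$ in the index $l$ annihilates the second term of (13). Hence
$$\sum_k\psi_{l-k}\beta_k=-\sum_{|i|\le n}\nu_iD_{l-i}\beta_{l-i}\qquad(n<l\le k_0), \tag{18}$$
where $k_0=m-n-1$.

Define the blocks $I_k=\{k-2n+1,\dots,k\}$ and put $M_k=\max_{i\in I_k}|\beta_i|$. Solving (18) at $l=k-d$ for $\beta_k$ gives, for some $c_1\ge1$,
$$M_k\le c_1M_{k-1}+c_1R\max_{k\le i\le k+n}M_i\qquad(2n<k\le k_0). \tag{19}$$

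*4) The gradient cannot decay too fast.* We claim that $M_{k_0}\ge c_2>0$ for large $m$ and small $R$, uniformly in $t$ and the data. Otherwise, take a sequence with $m\to\infty$, $R\to0$ and $M_{k_0}\to0$, and extract limits $\pi_i=\lim\beta_{m-i}$. Then $\pi_0=-1$ and $\pi_{n+1}=\dots=\pi_{3n}=0$.

The limit of (18) is a homogeneous recurrence of order $2d$, which forces $\pi_i=0$ for all $i>n$. The limit of (17) is $\sum_i\varphi_{l-i}\pi_i=0$ for all $l\ge1$. So the finite filter $\pi$, applied to a stationary signal with spectrum $\Phi$, produces a process uncorrelated with its own past. Thus $|\pi(\zeta)|^2\Phi(\zeta)$ is a positive constant, contradicting Assumption 2. This proves the claim.

Since $\beta$ is bounded, there is $c_3\ge1$ with $M_i\le c_3M_{k_0}$ for all $i$. Put $\Lambda=2c_1$ and require $c_1c_3\Lambda^nR\le\frac12$. Then
$$M_k\le\Lambda M_{k-1}\qquad(2n<k\le k_0). \tag{20}$$
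Indeed, if (20) holds at all indices in $(k,k_0]$, the maximum in (19) is at most $c_3\Lambda^nM_k$. That term can be absorbed on the left, which gives (20) at $k$. In particular, $M_k>0$ for $2n\le k\le k_0$.

*5) Rounding.* Start at $t=0$, where $|S(0)-\phi_m|\le c$. With $I=I_{k_0}$, move the coordinates in $I$ along $\dot t_I=\pm\beta_I/|\beta_I|^2$. Then $\dot S=\pm1$, so we reach $S=\phi_m$ after a displacement of at most $c/c_2$.

Next, treat $k=k_0,k_0-1,\dots,2n+1$ in turn. Move $t_k$ to a nearest integer at unit speed, while moving the block $I=I_{k-1}$ according to
$$\dot t_I=-\dot t_k\,\beta_k\,\beta_I/|\beta_I|^2 .$$
This keeps $S$ constant, and $|\dot t_I|\le\Lambda$ by (20). The vector fields are continuous and bounded, so these paths exist by Peano's theorem. A rounded coordinate is never moved again. Each coordinate compensates in at most $2n$ steps, each of duration at most $\frac12$.

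Finally, round $t_1,\dots,t_{2n}$ without compensation. Since $|\beta_k|\le cq^{m-k}$, this changes $S$ by at most $cq^m$.

*6) Conclusion.* The resulting integer vector satisfies $\|t\|_\infty\le c/c_2+n\Lambda+\frac12$, independently of $m$ and $R$. For $R_0$ small enough, (16) gives $\|e\|_\infty<\delta$. By Step 2, we obtain a nondegenerate local minimizer with $|Cx_m-\phi_m|\le cq^m$. As $h$ is Lipschitz, the theorem follows. ∎

## V. A Scalar Case Study

To see the effect on the parameter estimate, we add a nonlinear sensor to the single-state model of [1]:
$$x_{k+1}=\theta_1x_k+w_k,\qquad y_k=\theta_2h(x_k)+v_k,\qquad h(x)=\frac{4x+5\sin x}{9}.$$
Let $w_k,v_k\sim\mathcal N(0,\sigma^2)$, $Q=R=1$, $\bar s=0$ and $\theta^\star=(\frac13,1)$. The unknowns range over
$$\theta_1\in[\tfrac14,\tfrac12],\qquad\theta_2\in[\tfrac12,6],\qquad\Sigma\in[\tfrac12,2].$$
We observe $N$ independent windows, with $N\to\infty$ at any rate in the limit (3). An *estimator* is a global minimizer of the average loss, up to a tolerance $o(\sigma^2)$. Set $\tau_0=1/\operatorname{arcosh}(593/8)\approx0.2$.

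**Theorem 3.** *The bilevel estimator of $\theta$ converges in probability to $\theta^\star$ for every $\tau$. The relaxed estimator $\tilde\theta$ does so if $\tau<\tau_0$. If $\tau>\tau_0$, then*
$$\mathbb P\big(\tilde\theta_2>\tfrac32-\epsilon\big)\to1\qquad\text{for every }\epsilon>0 .$$

*Remark 3.* Above the threshold, the sensor gain is asymptotically overestimated by at least 50%. This happens although the relaxation is asymptotically exact near $\theta^\star$, and although the true state visits only a shrinking neighborhood of zero.

*Proof.*

*1) The limit objective.* We have $h'(0)=1$, $-\frac19\le h'\le1$ and $\frac14\le h(x)/x\le1$. So Assumption 1 and the lower bound on $g$ in Theorem 1(b) hold. The KF pole $\rho\in(0,\theta_1)$ solves
$$\rho+\rho^{-1}=(1+\theta_1^2+\theta_2^2)/\theta_1 ,$$
and the predictor weights are $(\theta_1-\rho)\rho^{i-1}$. These weights determine $\theta$. Since the optimal linear predictor of $Y$ is unique, $\theta^\star$ is the unique minimizer of $V$. The two fresh noise terms in $Y_m$ give $V\ge2$.

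By (8) and the uniform law of large numbers, the average of $J/\sigma^2$ converges uniformly to $V$, in probability. This proves the first claim.

The pole is smallest at $\theta=(\frac14,6)$, where $\rho+\rho^{-1}=593/4$. Hence $\tau_0=\min_\Theta\tau_-$. If $\tau<\tau_0$, Step 4 of the proof of Theorem 1 and compactness give $\tilde J=J$ on $\Omega$, for all parameters simultaneously. This proves the second claim.

*2) Small gains do not leak.* We use
$$(x_k-\theta_1x_{k-1})^2\ge(1-\theta_1)x_k^2-\theta_1(1-\theta_1)x_{k-1}^2,\qquad xh(x)h'(x)\ge-x^2/9 .$$
Together with $\Sigma\le2$, these inequalities give
$$x^\top\nabla\mathcal L(x,z)\ge\Big(\tfrac14-\tfrac{\theta_2^2}9\Big)\|x\|_2^2-\theta_2\|x\|_2\|z\|_2 .$$
For $\theta_2\le\frac32-\epsilon$, every stationary point thus has $\|x\|_2\le c\|z\|_2$, and equals $x^\circ$ on $\Omega$. Uniformly on this set, the average of $\tilde J/\sigma^2$ is at least $2-o(1)$ in probability.

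*3) Large gains have an excursion.* Let $\theta_1=\frac14$ and $\theta_2\in[5,6]$. Consider the closed convex set
$$\{x\in\ell^2:\ \pi\le x_0\le\tfrac{3\pi}2,\ \ |x_k|\le\tfrac12\text{ for }k\ne0\}.$$
The function $h^2$ is convex on both intervals. So the Hessian of $\mathcal L_\infty$ is at least $\frac9{16}I$ on this set, and $\mathcal L_\infty$ has a unique minimizer there. Its partial derivatives are
$$\tfrac{17}{16}x_k-\tfrac14(x_{k-1}+x_{k+1})+\theta_2^2h(x_k)h'(x_k).$$
Their signs on the boundary are as follows:

- At $x_0=\pi$, the derivative is at most $\frac{17\pi}{16}+\frac14-\frac{100\pi}{81}<0$.
- At $x_0=\frac{3\pi}2$, it is positive.
- At $x_k=\pm\frac12$, it has the sign of $x_k$, since the last term exceeds $11$ in modulus and the other terms total less than $2$.

No constraint is active, so the minimizer is an excursion. It depends continuously on $\theta_2$.

For these parameters, the predictor weights are positive and sum to at most $\frac14$. The autocovariances of $Y$ are nonnegative and its variance is $\frac{17}8$. Therefore $V\le\frac{17}{16}\cdot\frac{17}8<2.26$.

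*4) Conclusion.* Let $\tau>\tau_0$. Take a short segment of the parameters in Step 3, ending at $\theta_2=6$, on which $\tau>\tau_+$. The pole $\rho$ is strictly monotone on it, and (10) gives $\log|e_j|=j\log\rho+O(1)$ uniformly.

Let $\bar\rho$ be the pole at the midpoint and take $j=\lfloor\ell_\sigma/\log(1/\bar\rho)\rfloor$. Then $|e_j|/\sigma$ tends to zero at one end of the segment and to infinity at the other. By continuity, some $\vartheta_\sigma$ on the segment satisfies
$$|Ce_j|/\sigma=1.2\sqrt{V(\vartheta_\sigma)} .$$
For a standard normal variable $Z$ with density $p_Z$,
$$\mathbb E\min\{Z^2,(Z-1.2)^2\}=1-2.4\,p_Z(0.6)+1.44\,\mathbb P(Z>0.6)<0.6 .$$
Applying (12) along convergent subsequences gives
$$\limsup\sigma^{-2}\mathbb E\tilde J(\vartheta_\sigma)\le0.6\cdot2.26<2 .$$
The normalized losses are uniformly integrable, by (8) and $\tilde J\le J$. The weak law of large numbers therefore gives the same bound for their average, in probability. Comparison with Step 2 completes the proof. ∎

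## VI. Conclusion and Outlook

Replacing a nonconvex MHE problem by its optimality conditions can change what the identification method estimates. At small noise, an excursion produces a relative error of order one once the window exceeds a logarithmic length. With a periodic sensor, the relaxed objective can tend to zero regardless of the data. At small noise, requiring each state trajectory to cost no more than the equilibrium trajectory restores the bilevel objective, and the windows remain decoupled.

These results concern global solutions of the relaxed problem. A local solver may never visit the spurious branches, so they do not contradict the experiments in [1], [2]. They do show that a lower relaxed objective, found for instance by restarts, need not indicate a better model.

Two questions remain open. One is the exact critical constant when $\rho_-<\rho_+$ or when the state is only partially measured. The other is the extension of Theorem 1 from equilibria to chaotic trajectories, such as those of the Lorenz example in [1].
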